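# How Much Ambiguity Can Speedup Learning of Control Rules Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli and Natarajan (1996) showed that control rules can be learned from solved problems in polynomial time when their conditions are sentential forms of an unambiguous context-free grammar. We determine how far the requirement of unambiguity can be relaxed. Let $d$ be nondecreasing, polynomially bounded and computable in polynomial time. Their theorem extends to all grammars with at most $d(n)$ parses per sentence of length $n$ if and only if DNF formulas with $d(N)$ terms over $N$ variables are PAC learnable. It extends to all grammars without empty productions or cycles if and only if nondeterministic finite automata are PAC learnable. In each case we construct a single hardest grammar.

Bounded ambiguity therefore always suffices. Assuming local pseudorandom generators of every polynomial stretch, no computable bound that grows to infinity suffices, however slowly it grows. Assuming one-way functions secure against circuits, both equivalences hold even when the learned solver may return any solution.

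## 1. Introduction

A problem solver can become faster by learning when to apply each of its operators. How hard this is depends on the language in which the conditions are written. In symbolic domains a natural language is already at hand, namely the grammar that generates the problems. A partly expanded expression, or *sentential form*, stands for all the problems derivable from it.

Tadepalli and Natarajan (1996, Theorem 3) proved that such conditions support polynomial-time speedup learning whenever the grammar is unambiguous. Their algorithm parses the problems to which the teacher applied an operator, and keeps the common top part of the parse trees. When a problem has several parses, the learner does not know which trees to compare.

Symbolic integration shows why one might want several parses. The grammar they use builds sums with the production $Exp \to Term + Exp$, so a condition can refer to a summand only by its position. Replacing this production with $Exp \to Exp + Exp$ leaves the set of problems unchanged. But the condition $\int Exp + (\sin x) + Exp\; dx$ can now find a sine anywhere in the interior of a sum. Conditions of this kind can test for subsequences, and subsequence tests are cryptographically hard to learn (Angluin, Aspnes, Eisenstat, & Kontorovich, 2013).

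The modified grammar has exponentially many parses. Between one parse and exponentially many lies a wide range of growth rates, including arbitrarily slow ones (Wich, 2005). We describe the difficulty of learning across this range. All grammars are fixed and have no empty productions or cycles.

1. **Each parse costs one DNF term.** Let $d$ be nondecreasing, polynomially bounded and polynomial-time computable. All grammars of ambiguity at most $d$ support speedup learning exactly when $d(N)$-term DNF is learnable (Theorem 5).
2. **The boundary is bounded ambiguity.** Every boundedly ambiguous grammar supports speedup learning. Under the local pseudorandom generator assumption, every computable, nondecreasing, unbounded limit on ambiguity admits a grammar that does not (Corollary 1). If the learned conditions must themselves be sentential forms, two parses are already too many, unless RP = NP (Theorem 6).
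3. **Unrestricted ambiguity corresponds to automata.** All grammars support speedup learning exactly when nondeterministic automata are learnable (Theorem 7). If the ambiguity is not exponential, time $2^{O(\sqrt n\log^2 n)}$ suffices for learning and for each step of the learned solver. For one fixed grammar, time $2^{O(n^\gamma)}$ with $\gamma<1$ would give a subexponential algorithm for learning with errors (Theorem 8).

Section 2 fixes the model, and Section 3 relates it to concept learning. Sections 4 and 5 treat polynomial and unrestricted ambiguity. Section 6 discusses earlier work, Section 7 lists open questions, and Section 8 concludes.

## 2. Preliminaries

A *grammar* $\Gamma$ is a context-free grammar with terminal alphabet $\Sigma$ and start symbol $S$. It has no empty productions, no useless symbols, and no derivation $A\Rightarrow^+A$. For some integer $c\ge1$ depending on $\Gamma$, a parse tree of a sentence of length $n$ then has at most $cn$ nodes. Any sentential form that derives the sentence has length at most $n$.

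We write $\mathcal L(\alpha)$ for the set of terminal strings derivable from $\alpha$. The grammar has *ambiguity at most $d$* if every sentence of length at most $n$ has at most $d(n)$ parse trees. A chart parser lists these trees in a fixed order, in time polynomial in $n$ and their number. We call a function $d$ on the positive integers *admissible* if it is positive, integer-valued, nondecreasing, bounded by a polynomial, and computable in time polynomial in $n$.

A *domain* $D$ of size $n$ over $\Gamma$ has as its states the sentences of length at most $n$. It is specified by programs for a goal test and for operators $o_1,\dots,o_k$, each running in time at most $t$.

The hypothesis space $\mathcal F_\Gamma$ contains a problem solver for each tuple $(\alpha_1,\dots,\alpha_k)$ of sentential forms. Until it reaches a goal, this solver applies the first $o_i$ whose *select-set* $\mathcal L(\alpha_i)$ contains the current state. It returns the sequence of operators used. If it gets stuck or never stops, its value is $\perp$. A solver is *complete* if it solves every solvable state.

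We use the model of Tadepalli and Natarajan, and make explicit the time needed to read the solutions.

**Definition 1** *A grammar $\Gamma$ is* speedup learnable *if some algorithm does the following, for every domain $D$ over $\Gamma$ that has a complete solver in $\mathcal F_\Gamma$, every target $f\in\mathcal F_\Gamma$, and every distribution $P$ on states.*

1. *It receives $D,n,\epsilon,\delta$ and draws examples $\langle w,f(w)\rangle$ with $w\sim P$. Their number is polynomial in $n,|D|,1/\epsilon,1/\delta$.*
2. *With probability at least $1-\delta$, it outputs a program $f'$ such that $P\{w: f(w)\ne\perp,\ f'(w)\ne f(w)\}\le\epsilon$.*
3. *The algorithm and $f'$ both run in time polynomial in the parameters of item 1, in $t$, and in the maximum length $L$ of the target's solutions.*

*The grammar is* loosely learnable *if the same holds with "$f'(w)\neq f(w)$" replaced by "$f'(w)$ is not a solution of $w$."*

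For a class of Boolean functions, *PAC learnable* means learnable in polynomial time, under every distribution, by any polynomial-time evaluable hypotheses (Valiant, 1984). The class $\mathrm{DNF}_d$ consists of the functions on $\{0,1\}^N$ given by at most $d(N)$ terms. The class NFA consists of the functions on $\{0,1\}^N$ accepted by nondeterministic automata with at most $N$ states. By padding, NFA gives the usual problem of learning automata, and $d(N)=N$ gives the usual problem of learning DNF. One-way functions are always taken to be secure against polynomial-size circuits.

We use five published results.

- **Boosting** (Schapire, 1990). A class learnable in polynomial time to accuracy $1/2+1/\mathrm{poly}$ under every distribution is PAC learnable. If a class is PAC learnable, then a randomized polynomial-time algorithm fits any $m$ examples of a concept with a hypothesis of size polynomial in $N$, the concept size and $\log m$.
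- **Threshold degree** (Klivans & Servedio, 2004). A DNF with at most $s\ge 2$ terms, each of length at most $r$, is the sign of a real polynomial of degree $O(\sqrt r\log s)$.
- **The ambiguity gap** (Wich, 2000a). The maximum number of parses of a sentence of length at most $n$ is either polynomially bounded or $2^{\Theta(n)}$.
- **Two terms** (Pitt & Valiant, 1988). It is NP-hard to decide whether a labeled sample is consistent with a 2-term DNF.
- **Unboundedly many terms** (Daniely & Vardi, 2021). Under the assumption below, $\mathrm{DNF}_d$ is not PAC learnable for any $d$ tending to infinity.

The *local pseudorandom generator assumption* says that for every constant $s>1$ there is a predicate of some constant arity with the following property. Apply it to $N^s$ independent random tuples of distinct positions of a secret uniform $N$-bit string. Given the tuples, no polynomial-time algorithm distinguishes the results from uniform bits with advantage greater than $1/3$.

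## 3. Learning solvers and learning concepts

We first give reductions in both directions between speedup learning and concept learning. The remaining sections can then work with single sentential forms.

**Definition 2** *A* fitter of size $B(n)$ *for $\Gamma$ receives $n$ and two sets $X^+,X^-$ of sentences of length at most $n$. It is promised that some sentential form derives all of $X^+$ and none of $X^-$. With probability at least $1/2$, it returns a $B(n)$-bit description of a set that contains $X^+$ and avoids $X^-$. Membership in the described set must be decidable in time polynomial in $n$ and $B(n)$.*

```
procedure Fit-rules
begin
    draw m examples and discard those labeled ⊥;
    replay each solution, recording the operator used in each state;
    for i := 1 through k do
        X⁺ := the states in which oᵢ was used;
        X⁻ := the states in which some oⱼ with j > i was used;
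        call the fitter up to ⌈log(2k/δ)⌉ times,
            until it returns a set Uᵢ that separates X⁺ from X⁻;
    L' := the length of the longest solution seen (0 if none);
    output the solver with select-sets U₁,…,U_k, cut off after L' steps
end
```

Figure 1: A speedup learner built from a fitter

**Theorem 1** *Given a fitter of size $B$, **Fit-rules** satisfies item 2 of Definition 1 with $m=O((kB+n+\log(1/\delta))/\epsilon)$. If $B$ is polynomial and the fitter runs in polynomial time, then $\Gamma$ is speedup learnable.*

**Proof:** The target uses the first applicable rule, so its form $\alpha_i$ derives the $i$th positive set and nothing in the $i$th negative set. Hence all the sets $U_i$ are found with probability at least $1-\delta/2$.

Suppose they are. If the teacher used $o_i$ in a recorded state, that state lies in $U_i$ and in no earlier set. The output therefore reproduces every training solution.

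A successful run of the target never repeats a state, so $L'<(|\Sigma|+1)^n$. There are thus at most $2^{kB}(|\Sigma|+1)^n$ possible outputs. One whose error exceeds $\epsilon$ reproduces all training solutions with probability at most $e^{-\epsilon m}$. For the stated $m$, the union bound over these outputs is at most $\delta/2$. The time bounds follow from the procedure and from $L'\le L$. $\square$

For the converse we write Boolean inputs as sentences. Each sentence ends with a marker $\triangleleft$ and a work area that the select-sets ignore.

**Definition 3** *A grammar* encodes *a class $\mathcal K$ if there is a polynomial-time map $e$, whose values do not contain $\triangleleft$, and a sentential form $\alpha_\varphi$ for each $\varphi\in\mathcal K$, with the following property. For every input $x$ of $\varphi$ and every nonempty bit string $y$, the string $e(x)\triangleleft y$ is a sentence, and it lies in $\mathcal L(\alpha_\varphi)$ exactly when $\varphi(x)=1$.*

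**Theorem 2** *Let $\Gamma$ encode a class $\mathcal K$ whose members have polynomial-size circuits.*

1. *If $\Gamma$ is speedup learnable, then $\mathcal K$ is PAC learnable.*
2. *If $\Gamma$ is loosely learnable and one-way functions exist, then $\mathcal K$ is PAC learnable.*

*Both reductions use only domains with two operators and complete targets.*

**Proof:** In both parts the goals are the sentences ending in $\triangleleft1$, and the target is $(\alpha_\varphi,S)$. Let $w_{\rm goal}=e(0^N)\triangleleft1$. The size $n$ is a polynomial in $N$ large enough for the sentences described.

For part 1, let both operators send every state to $w_{\rm goal}$. The target is complete. On $e(x)\triangleleft0$ it returns $o_1$ if $\varphi(x)=1$, and $o_2$ otherwise. Labeled examples of $\varphi$ thus translate into solved problems, and a program that imitates the target predicts $\varphi$.

For part 2, the idea is to make any solution supply a preimage under a one-way function, and to let $N$ values of $\varphi$ spell such a preimage. Let $H$ be a length-preserving one-way function.

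*The domain.* A *task* is a tuple $(x_1,\dots,x_N,v,r)$, where $x_i,v\in\{0,1\}^N$ and $r$ is a bit string of length less than $N$. Its sentence is $e(x_{|r|+1})\triangleleft0y$, where $y$ encodes the tuple. A task is *fresh* if $r$ is empty and $v=H(\varphi(x_1)\cdots\varphi(x_N))$. The domain specification contains one fresh task, the *reserve*.

On a task, $o_1$ appends 1 to $r$ and $o_2$ appends 0. If $r$ thereby reaches length $N$, the result is $w_{\rm goal}$ when $H(r)=v$, and the reserve otherwise. Goals are left fixed, and all other states are sent to the reserve. These operators are computable in polynomial time without knowing $\varphi$.

The target solves a fresh task by spelling its $N$ labels. It therefore solves every state within $2N$ steps.

*A test for labels.* Let $\mu$ be any distribution on $\{0,1\}^N$. Fix $\epsilon=\delta=1/20$, and let $T$ be a polynomial bound on the number of examples that the loose learner draws. Given $m=N(T+2)$ labeled points from $\mu$, divide them into groups of $N$. Make each group into a task with empty $r$, taking $v$ to be $H$ of the group's labels.

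Use one task as the reserve, one as a test problem, and the rest for training, with their labels as solutions. Run the learner and then its output, enforcing their time bounds. Accept if the test problem is solved.

If the labels are given by $\varphi$, this is a legitimate learning instance, and the test accepts with probability at least $0.9$.

Suppose instead that the labels are independent uniform bits. The labels of the reserve and of the test problem are then visible only through their two images under $H$. Any solution of the test problem contains $N$ consecutive operators that spell a preimage of one of these images. To invert $H$, we may put a challenge in place of one of the two images, chosen at random, and take the points as advice. This succeeds with at least half the acceptance probability. So for all large $N$, whatever the points are, the test accepts with probability at most $0.1$.

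*From the test to a learner.* Let $p_i$ be the acceptance probability when the first $i$ labels are correct and the rest are random. To predict $\varphi(x)$, choose $i\in\{1,\dots,m\}$ and a bit $b$ uniformly. Run the test on $i-1$ correctly labeled points, then $(x,b)$, then $m-i$ randomly labeled points. Predict $b$ if it accepts, and $1-b$ otherwise.

For a given $i$, this is correct with probability $1/2+p_i-p_{i-1}$. Overall it is correct with probability at least $1/2+0.8/m$. Fixing all the random choices other than $x$ gives a hypothesis, and with probability at least $0.4/m$ its accuracy is at least $1/2+0.4/m$. Repetition and testing on new examples give a weak learner under every $\mu$. Boosting completes the proof. $\square$

## 4. Control rules with polynomially many parses

### 4.1 Learning from lists of parses

An *attribute* is a pair consisting of a node address, given as a sequence of child indices, and a production. A derivation tree $T$ *has* this attribute if its node at that address is expanded by that production. Let $\mathrm{att}(T)$ be the set of attributes of $T$.

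**Lemma 1** *Let $T$ be any derivation tree with root $S$ and frontier $\alpha$. A sentence $w$ lies in $\mathcal L(\alpha)$ if and only if $\mathrm{att}(T)\subseteq\mathrm{att}(\tau)$ for some parse $\tau$ of $w$.*

**Proof:** If $\alpha$ derives $w$, attach that derivation to the leaves of $T$ to obtain $\tau$. Conversely, suppose the inclusion holds. By induction on depth, every node of $T$ occurs in $\tau$ with the same label, and every internal node of $T$ has the same children there. The subtrees of $\tau$ at the leaves of $T$ then derive $w$ from $\alpha$. $\square$

**Theorem 3** *Let $\Gamma$ have ambiguity at most $d$, where $d$ is admissible.*

1. *If $d$ is constant, then $\Gamma$ is speedup learnable from $O((kn^d+\log(1/\delta))/\epsilon)$ examples.*
2. *If $\mathrm{DNF}_d$ is PAC learnable, then $\Gamma$ is speedup learnable.*
3. *In all cases, Definition 1 can be met with each of its polynomial bounds multiplied by $2^{O(\sqrt n\log^2n)}$.*

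**Proof:** There can be exponentially many attributes. The main observation is that one positive example narrows them to a polynomial list, over which the target is a DNF with one term per parse.

By Theorem 1 it suffices to give fitters. If $X^+$ is empty, return the empty set. Otherwise choose $w_0\in X^+$, and let $A$ be the set of attributes that occur in any parse of $w_0$. Then $|A|\le cn\,d(n)$. Let $\alpha$ be the promised form and $T$ a derivation tree for it. By Lemma 1, $\mathrm{att}(T)\subseteq A$ and $|\mathrm{att}(T)|\le cn$.

For $j\le d(n)$ and $a\in A$, let $x_{j,a}(w)=1$ if $w$ has a $j$th parse and that parse has the attribute $a$. These variables are computable in polynomial time from $w_0$ and $w$. For every sentence $w$ of length at most $n$, Lemma 1 gives
$$w\in\mathcal L(\alpha)\iff\bigvee_{j=1}^{d(n)}\ \bigwedge_{a\in\mathrm{att}(T)}x_{j,a}(w).\tag{1}$$
Each fitter returns $w_0$ together with a hypothesis over these variables.

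For part 1, distribute the disjunction in (1). The result is the conjunction of the clauses $x_{1,a_1}\vee\dots\vee x_{d,a_d}$ with all $a_j\in\mathrm{att}(T)$. List the $O(n^d)$ clauses of this shape with all $a_j\in A$, and keep those that hold throughout $X^+$. Every clause of the target is kept, so the conjunction of the kept clauses rejects $X^-$. One bit per clause describes it.

For part 2, pad the number of variables to $N=cn\,d(n)^2\ge n$. Formula (1) has at most $d(N)$ terms, and the sample contains at most $2^N$ distinct vectors. Schapire's theorem gives a consistent hypothesis of size polynomial in $N$.

For part 3, formula (1) is the sign of a polynomial of degree $O(\sqrt n\log n)$ in polynomially many variables. There are $2^{O(\sqrt n\log^2n)}$ monomials of at most that degree. Linear programming finds consistent coefficients whose total bit length is polynomial in this number. $\square$

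### 4.2 A hardest grammar for every ambiguity bound

We now show that part 2 cannot be improved. We need a grammar in which different parses inspect different parts of a sentence, yet no sentence has more than $d(n)$ parses. The grammar cannot compute $d$ within one parse. Following an idea of Wich (2000b, 2005), we arrange that any *two* parses jointly verify a computation.

We write a deterministic one-tape Turing machine as a rewriting system. It has a state set $Q$ and a tape alphabet $\Delta$, which contains end markers $\langle,\rangle$ and a tally symbol $\mathtt I$. A configuration is a string in $\Delta^*Q\Delta^*$. A rule $u\to v$ has $u\in\Delta Q\Delta$ and $v\in\Delta^*Q\Delta^*$, and each $u$ has at most one rule. Rules may add or delete blanks next to an end marker. We write $C\vdash C'$ for one step and $C^R$ for the reversal of $C$.

Given an admissible $d$, let $g(b)$ be the least $n$ with $d(n)\ge b$, if there is one. For $a\ge1$, call $K_a=\langle q_*\mathtt I^a\rangle$ a *checkpoint*.

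Our machine behaves as follows. Started in $K_a$, it evaluates $d(1),d(2),\dots$ until it finds a value of at least $a+1$. It then cleans its tape and enters $K_{a+1}$, without having used the state $q_*$ in between. If there is no such value, it runs forever. The passage to $K_{a+1}$ takes at least $g(a+1)$ steps, and at most polynomially many in $a+g(a+1)$. We make this number even by splitting every rule in two through a new intermediate state.

Figure 2 gives the grammar $\Gamma_d$. There $\xi$ ranges over $\Delta$, and $u\to v$ ranges over the machine's rules. The terminals $\triangleright,\triangleleft,[\,,],\#,0,1$ lie outside $\Delta\cup Q$.

$$
\begin{aligned}
S&\to \mathit{Left}\;[\,\mathit{Data}\,]\;\mathit{Check}\;\#\;\mathit{Right}\\
\mathit{Left}&\to\ \triangleright\ \mid\ \mathit{Left}\;[\,\mathit{Data}\,]\;F\\
\mathit{Right}&\to\ \triangleleft\,\mathit{Data}\ \mid\ F'\;\#\;\mathit{Right}\\
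F&\to\xi F\xi\mid u\,G\,v^R & G&\to\xi G\xi\mid\#\\
F'&\to\xi F'\xi\mid u^R\,G'\,v & G'&\to\xi G'\xi\mid[\,\mathit{Data}\,]\\
\mathit{Check}&\to\langle\,q_*\,\mathit{Tally}\,\rangle & \mathit{Tally}&\to\mathtt I\mid\mathtt I\,\mathit{Tally}\\
\mathit{Data}&\to\mathit{Bit}\mid\mathit{Bit}\;\mathit{Data} & \mathit{Bit}&\to0\mid1
\end{aligned}
$$

Figure 2: The grammar $\Gamma_d$

**Theorem 4** *For every admissible $d$, the grammar $\Gamma_d$ has ambiguity at most $d$ and encodes $\mathrm{DNF}_d$.*

**Proof:** We first describe the parses, then count them, and finally use them as terms.

*The parses.* The variable $F$ generates the strings $C\,\#\,C'^R$ with $C\vdash C'$. The variable $F'$ generates the strings $C^R[z]\,C'$ with $C\vdash C'$ and $z$ a nonempty bit string. Each such string has just one derivation tree, because the single state symbol in $C$ determines the rule and its position.

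The delimiters split every sentence uniquely as
$$\triangleright\ [z_0]\,C_0\,\#\,C_1^R\ [z_1]\,C_2\,\#\,C_3^R\ \cdots\ [z_m]\,C_{2m}\,\#\ \triangleleft\,y.\tag{2}$$
Call $j\in\{0,\dots,m\}$ a *pivot* if

- $C_{2j}$ is a checkpoint,
- $C_{2i}\vdash C_{2i+1}$ for $0\le i<j$, and
- $C_{2i-1}\vdash C_{2i}$ for $j<i\le m$.

In any parse, the $\mathit{Data}$ child of the root covers one field $z_j$. The three conditions are precisely those imposed by $\mathit{Check}$, $\mathit{Left}$ and $\mathit{Right}$. Once $j$ is fixed, the rest of the parse is determined. Parses therefore correspond one-to-one to pivots.

*Their number.* Suppose that a sentence of length $n$ has $s\ge2$ pivots, the first being $j$ and the last $j'$. Let $j\le i<j'$. The pivot $j'$ guarantees $C_{2i}\vdash C_{2i+1}$, and the pivot $j$ guarantees $C_{2i+1}\vdash C_{2i+2}$. Thus $C_{2j},\dots,C_{2j'}$ is a run of the machine.

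This run begins and ends at checkpoints, and visits at least $s$ of them. Their indices are consecutive and positive. So the run ends with the entire passage from $K_{b-1}$ to $K_b$, for some $b\ge s$. Every step of that passage is written in the sentence, whence $n\ge g(b)$. It follows that $d(n)\ge b\ge s$.

*The encoding.* Fix $N$ and let $s=d(N)$. Since $g(b)\le N$ for all $b\le s$, the run $C_0,\dots,C_{2m}$ from $K_1$ to $K_s$ exists and can be written down in time polynomial in $N$. Its $s$ checkpoints occur at even times. When this run is used in (2), the pivots are exactly these checkpoints.

For $x\in\{0,1\}^N$, let $\hat x=x_1\bar x_1\cdots x_N\bar x_N$. Define $e(x)$ to be the part of (2) before $\triangleleft$, with the field
$$1^{2N(a-1)}\ \hat x\ 1^{2N(s-a)}$$
in front of the $a$th checkpoint, and the field $0$ everywhere else.

Let $\varphi$ have terms $\varphi_1,\dots,\varphi_s$, adding contradictory terms if necessary. Let $\pi_a$ be the string of length $2N$ that has 1 at the positions of the literals of $\varphi_a$, and $\mathit{Bit}$ elsewhere. Then
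$$\alpha_\varphi=\mathit{Left}\;[\,\pi_1\cdots\pi_s\,]\;\mathit{Check}\;\#\;\mathit{Right}$$
is a sentential form. It derives $e(x)\triangleleft y$ exactly when $\pi_1\cdots\pi_s$ derives the field at some pivot.

At the $a$th pivot, every block other than the $a$th consists of ones and matches automatically. The $a$th block matches exactly when $\varphi_a(x)=1$. Hence $\alpha_\varphi$ derives the sentence exactly when $\varphi(x)=1$. $\square$

### 4.3 The boundary of learnability

We can now state the main result.

**Theorem 5** *For every admissible $d$, the following are equivalent.*

1. *Every grammar of ambiguity at most $d$ is speedup learnable.*
2. *The grammar $\Gamma_d$ is speedup learnable.*
3. *$\mathrm{DNF}_d$ is PAC learnable.*

*If one-way functions exist, they are also equivalent to the loose learnability of $\Gamma_d$.*

**Proof:** Statement 1 implies 2 by Theorem 4. Statement 2 implies 3 by Theorems 2 and 4. Statement 3 implies 1 by Theorem 3. Finally, statement 2 implies loose learnability, which implies 3 by part 2 of Theorem 2. $\square$

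**Corollary 1**

1. *All grammars that are not exponentially ambiguous are speedup learnable if and only if DNF is PAC learnable.*
2. *Make the local pseudorandom generator assumption, and let $a(n)\ge1$ be any computable, nondecreasing integer function. All grammars of ambiguity at most $a$ are speedup learnable if and only if $a$ is bounded.*
3. *Unless DNF is PAC learnable, it is undecidable whether a given grammar is speedup learnable.*

**Proof:** Part 1 follows from the ambiguity gap and Theorem 5, using $d(n)=n$ for the forward direction.

In part 2, Theorem 3 handles bounded $a$. If $a$ is unbounded, let $d(n)$ be the largest value of $\min(a(j),n)$ over those $j\le n$ for which a fixed program computes $a(j)$ within $n$ steps. Set $d(n)=1$ if there is no such $j$. This $d$ is admissible, is at most $a$, and tends to infinity. By Theorem 5 and the theorem of Daniely and Vardi, $\Gamma_d$ is not speedup learnable.

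For part 3, take any Turing machine. Let $d(n)=n$ if it halts on blank input within $n$ steps, and let $d(n)=1$ otherwise. This $d$ is admissible, and $\Gamma_d$ can be computed from the machine. If the machine never halts, $\Gamma_d$ is unambiguous and hence speedup learnable. If it halts, $\Gamma_d$ is speedup learnable only if DNF is PAC learnable. $\square$

### 4.4 Keeping the rules in their original form

The algorithm of Tadepalli and Natarajan returns sentential forms, whereas ours returns more general sets. This change is needed as soon as there is a second parse.

**Theorem 6** *There is a grammar of ambiguity 2 for which no speedup learner always outputs a tuple of sentential forms, unless RP = NP.*

**Proof:** With $\mathit{Data}$ as in Figure 2, take
$$S\to X\;\mathit{Data}\;Y,\qquad X\to[\ \ \mid\ [\,\mathit{Data}\,\#,\qquad Y\to\ ]\ \mid\ \#\,\mathit{Data}\,].$$
Sentences with two fields have two parses, and all others have one. Put $w_x=[\,\hat x1^{2N}\,\#\,1^{2N}\hat x\,]$. As in Theorem 4, every 2-term DNF in $x$ is expressed on the sentences $w_x$ by a form $X\pi_1\pi_2Y$.

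Conversely, the shapes of the two parses of $w_x$ do not depend on $x$. A given attribute occurs in a given one of them always, never, or exactly when a certain literal holds. By Lemma 1, every sentential form therefore defines a DNF in $x$ with at most two terms.

Given $m$ labeled points, use a domain in which both operators lead directly to the sole goal $[0]$. Run the learner on the uniform distribution over the corresponding sentences, with solution $o_1$ for positive points and $o_2$ for negative ones. Take $\epsilon=1/(2m)$ and $\delta=1/3$, and enforce the time bound. Accept if the first form it returns separates the sample.

If some 2-term DNF is consistent with the sample, we accept with probability at least $2/3$. Otherwise we never accept. This places an NP-hard problem in RP. $\square$

## 5. Control rules with arbitrarily many parses

### 5.1 A hardest grammar

With exponentially many parses, a sentential form can make a separate choice at each of its symbols. We capture this with the following device.

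A *keyed program* of width $W$ and length $m$ consists of relations $R_{i,b}\subseteq\{1,\dots,W\}^2$, for $1\le i\le m$ and $b\in\{0,1\}$. It *accepts* a key $\sigma\in\{0,1\}^m$ if there are nodes $p_0,\dots,p_m$ with $p_0=p_m=1$ and $(p_{i-1},p_i)\in R_{i,\sigma_i}$ for every layer $i$.

Figure 3 gives the grammar $\Gamma_*$. In it, $\mathit{Skip}$ generates all nonempty strings made of $\bullet$, parentheses, bits and semicolons. The variable $\mathit{Any}$ does the same with $\circ$ also allowed. Both use the obvious right-linear productions, and $\mathit{Data}$ is as before.

$$
\begin{aligned}
S&\to\mathit{Key}\triangleleft\mathit{Data}\ \mid\ \mathit{Any}\triangleleft\mathit{Data}\\
\mathit{Key}&\to A_0\mid A_1\mid A_0\,\mathit{Key}\mid A_1\,\mathit{Key}\\
A_b&\to\mathit{In}\ b\ \mathit{Out}\qquad(b=0,1)\\
\mathit{In}&\to\circ\ \mathit{In}\ \bullet\ \ \mid\ \ \circ\ \mathit{Skip}\ (\ \bullet\\
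\mathit{Out}&\to\bullet\ \mathit{Out}\ \circ\ \ \mid\ \ \bullet\ )\ \mathit{Skip}\ \circ
\end{aligned}
$$

Figure 3: The grammar $\Gamma_*$

Given a keyed program $R$, let $E_i$ list the words $(\bullet^p\,b\,\bullet^{W+1-q})$ for all $b$ and all $(p,q)\in R_{i,b}$, with a semicolon at each end of the list. Define
$$\mathrm{text}(R)=\circ\,E_1\,\circ^{W+1}E_2\,\circ^{W+1}\cdots\,\circ^{W+1}E_m\,\circ^{W}.$$
This string has length $O(mW^3)$.

**Lemma 2** *For every nonempty bit string $y$, the string $\mathrm{text}(R)\triangleleft y$ is a sentence of $\Gamma_*$. The form $A_{\sigma_1}\cdots A_{\sigma_m}\triangleleft\mathit{Data}$ derives it if and only if $R$ accepts $\sigma$.*

**Proof:** The first claim follows from the second production for $S$.

The words derived from $A_b$ are
$$\circ^p\ u\ (\bullet^p\,b\,\bullet^r)\ u'\ \circ^r,\qquad p,r\ge1,\quad u,u'\in\mathcal L(\mathit{Skip}).$$
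Each begins and ends with $\circ$, and contains exactly one maximal block free of $\circ$. So in any derivation of the text, $A_{\sigma_i}$ must derive a factor $\circ^{p}E_i\circ^{r}$. It can do so exactly when $(p,W+1-r)\in R_{i,\sigma_i}$.

The next factor then begins with the remaining $W+1-r$ copies of $\circ$. The first factor has $p=1$, and the last has $r=W$. Thus the valid factorizations correspond to the accepting paths. $\square$

**Theorem 7** *The following are equivalent: every grammar is speedup learnable; $\Gamma_*$ is speedup learnable; NFA is PAC learnable. If one-way functions exist, they are also equivalent to the loose learnability of $\Gamma_*$.*

**Proof:** By Theorems 1 and 2, it suffices to show that $\Gamma_*$ encodes NFA, and that a learner for NFA gives every grammar a polynomial-time fitter of polynomial size.

*The encoding.* Let the automaton have states $1,\dots,N$ and start state 1. Given $x\in\{0,1\}^N$, we build a program that depends only on $x$, and a key that depends only on the automaton. The nodes are the pairs $(p,\text{waiting})$ and $(p,\text{moved})$, and node 1 is $(1,\text{waiting})$.

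For each input bit $x_i$ there is a layer for every triple $(p,b,q)$. Its key bit says whether the automaton can move from $p$ to $q$ on $b$. In this layer every node may stay where it is, under either key bit. If $b=x_i$, key bit 1 also allows a move from $(p,\text{waiting})$ to $(q,\text{moved})$.

After these layers comes a reset layer. It ignores its key bit, and its only moves are from $(q,\text{moved})$ to $(q,\text{waiting})$. A path through the whole block thus makes exactly one legal transition on $x_i$.

A final block has a layer for each state $q$, whose key bit says whether $q$ is accepting. Again every node may stay, and key bit 1 allows a move from $(q,\text{waiting})$ to $(1,\text{moved})$. One more reset layer follows. The program accepts the key exactly when the automaton accepts $x$, so Lemma 2 gives the encoding.

*The fitter.* Fix any grammar and any $n$. The *chart* of a sentence $w$ has a bit for each grammar symbol $X$ and each pair $0\le i<j\le n$. This bit is 1 when $j\le|w|$ and $X$ derives $w_{i+1}\cdots w_j$. Represent $w$ by $n$ copies of its chart, followed by $n$ bits that mark the position $|w|$.

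If $X^+$ is empty, return the empty set. Otherwise the promised form is $\alpha=X_1\cdots X_r$ with $r\le n$. Consider an automaton that remembers its input position, a boundary $i$ that is initially 0, and whether it has moved in the current copy. In the $\ell$th copy, for $\ell\le r$, it must choose exactly one 1-bit indexed by $(X_\ell,i,j)$, and replace $i$ by $j$. At the end it checks that $i=|w|$.

This automaton has polynomially many states and accepts exactly when $w\in\mathcal L(\alpha)$. After padding the input, it belongs to NFA. Schapire's theorem now gives a consistent hypothesis of polynomial size, as in Theorem 3. $\square$

### 5.2 A nearly exponential lower bound

Every grammar has a fitter that tries all sentential forms of length at most $n$, which takes time $2^{O(n)}$. We show that little more is possible for $\Gamma_*$ unless learning with errors (Regev, 2009) has a subexponential algorithm.

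In dimension $\lambda$, let $q$ be the least prime above $\lambda^3$, and let $\mathbf s$ be uniform in $\mathbb Z_q^\lambda$. An *LWE sample* is a pair $(\mathbf a,\ \mathbf a\cdot\mathbf s+\eta\bmod q)$. Here $\mathbf a$ is uniform, and $\eta$ is a centered Gaussian of standard deviation $\lambda$, rounded to an integer. A distinguisher may draw as many samples as its time permits.

**Theorem 8** *Let $0<\gamma<1$. Suppose that $\Gamma_*$ is speedup learnable when the polynomial bounds in Definition 1 are multiplied by $2^{O(n^\gamma)}$. Then LWE samples can be distinguished from uniform pairs with advantage $1/3$ in time $2^{\lambda^\gamma(\log\lambda)^{O(1)}}$.*

**Proof:** We express decryption as a keyed program whose key is determined by $\mathbf s$. Storing a sum modulo $q$ would require polynomial width and make the sentences too long. We therefore handle the sum one small prime at a time.

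Given a sample $(\mathbf a,z)$, draw a uniform bit $b$ and put $v=z+b\lfloor q/2\rfloor \bmod q$. For large $\lambda$ we have $|\eta|<q/8$, except with probability at most $2^{-\lambda^2}$. In that case
$$\theta=(v-\mathbf a\cdot\mathbf s)/q \pmod 1$$
is within $1/8+1/(2q)$ of $b/2$, where distances are taken modulo 1.

Let $\sigma_1,\dots,\sigma_M$ be the binary digits of the coordinates of $\mathbf s$, together with one extra bit equal to 1. Then $M=O(\lambda\log\lambda)$, and $\theta\equiv\sum_j\sigma_j\theta_j$ for rationals $\theta_j$ computable from $(\mathbf a,v)$.

Let $\Pi=p_1\cdots p_h$ be the product of the first $h$ primes, with $h$ least such that $\Pi\ge32M$. Both $h$ and $p_h$ are polylogarithmic in $\lambda$. Round each $\theta_j$ to the nearest multiple $r_j/\Pi$ of $1/\Pi$. This changes the sum by at most $1/64$. By the Chinese remainder theorem, we can compute integers $r_{j,i}$ with $r_j/\Pi\equiv\sum_i r_{j,i}/p_i \pmod 1$. The rounded sum is therefore
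$$\sum_{i=1}^h y_i/p_i \pmod 1,\qquad\text{where } y_i=\sum_j\sigma_jr_{j,i}\bmod p_i.$$

The program makes $h$ passes over $\sigma$. A node holds a residue and an accumulator modulo $32h$, and both are zero at node 1. Pass $i$ computes $y_i$ in the residue. One further layer adds the integer nearest to $32h\,y_i/p_i$ to the accumulator, and clears the residue. These roundings contribute a total error of at most $1/64$.

The last layer permits a move to node 1 exactly when the accumulator, divided by $32h$, is at distance less than $1/4$ from $1/2$. The key consists of $h$ copies of $\sigma$, with zeros for the auxiliary layers. Since $1/8+1/(2q)+1/32<1/4$, whenever $|\eta|<q/8$ the program accepts this key exactly if $b=1$.

The program depends only on $(\mathbf a,v)$. It has length $O(hM)$ and width $32hp_h$, so its text has length $\lambda(\log\lambda)^{O(1)}$. Use these texts in the domain from part 1 of Theorem 2, with solution $o_1$ when $b=1$ and $o_2$ when $b=0$. Run the learner with $\epsilon=\delta=1/20$, enforcing its time bounds. Accept if its output gives the stated solution on one new example.

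On LWE samples, all the examples agree with the target from Lemma 2, except with probability $o(1)$. We then accept with probability at least $0.9-o(1)$. On uniform pairs, the last bit $b$ is independent of everything the learner and its output see. We then accept with probability at most $1/2$. $\square$

## 6. Discussion and Related Work

The case $d=1$ of Theorem 3 is the result of Tadepalli and Natarajan (1996), and Lemma 1 restates their use of the top parts, or *caps*, of parse trees. At the other extreme, Angluin et al. (2013) proved hardness for subsequence patterns, which arise from exponentially ambiguous grammars. We know of no earlier work that locates the boundary between these two cases, or that characterizes the difficulty for a prescribed ambiguity bound.

A sentence with several parses is a bag of instances in the sense of Dietterich, Lathrop, and Lozano-Pérez (1997). Auer, Long, and Srinivasan (1998) reduced DNF learning to multiple-instance learning, and the padded fields in Theorem 4 follow their idea. Writing computations as alternately reversed configurations goes back to Hartmanis (1967). Using overlapping checks to obtain slowly growing ambiguity is due to Wich (2000b, 2005). Theorem 4 combines these ideas so that one fixed grammar obeys the bound $d$ exactly, while each of its parses serves as an independent term.

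Several other tools are borrowed.

- Theorem 1 is an Occam argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987).
- The passage from a test to a learner in Theorem 2 is Vadhan's (2017).
- Learning a fixed number of terms by clauses is due to Pitt and Valiant (1988).
- Our encodings are prediction-preserving reductions in the sense of Pitt and Warmuth (1990).
- The grammar $\Gamma_*$ is in the spirit of Sudborough's (1975) context-free encoding of reachability.
- Theorem 8 follows the use of decryption functions by Kearns and Valiant (1994) and Klivans and Sherstov (2009). Its arithmetic is a standard technique for residue representations (Davida & Litow, 1991).

Since Theorem 5 is an equivalence, progress on DNF transfers in either direction. For example, Vardi (2026) rules out polynomial-time learning of decision trees under a subexponential LWE assumption. A decision tree is a DNF with at most one term per leaf. The same assumption therefore rules out speedup learning for $\Gamma_d$ with $d(n)=n$.

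## 7. Future Work

Our classification concerns the worst grammar with a given ambiguity bound. A particular grammar can be much easier. For example, $S\to SS\mid a$ is exponentially ambiguous, but its forms express only an exact length or a minimum length. Unless DNF is learnable, Corollary 1 rules out a decidable criterion for all grammars. One might still exist for a restricted family, such as the usual grammars for arithmetic expressions.

Two quantitative questions also remain. We do not know whether the exponent $\sqrt n$ in Theorem 3 is optimal. Also, Theorem 8 requires the learner to imitate the teacher, and we have not proved a nearly exponential bound for learners that may return any solution.

## 8. Conclusions

Unambiguity is more than speedup learning of grammatical control rules requires, since any fixed number of parses can be handled in polynomial time. For every admissible bound, allowing that many parses is equivalent, as regards polynomial-time learnability, to allowing that many terms in a DNF. Removing the bound gives the problem of learning nondeterministic automata. Under the local pseudorandom generator assumption, the theorem of Tadepalli and Natarajan thus extends to bounded ambiguity, and to no computable bound that grows to infinity.
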